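# The Price of Having Enough Visible Atoms in Programs with Basic and Choice Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In answer set programming, auxiliary atoms are hidden when programs are compared. The method of Janhunen and Oikarinen for verifying equivalence requires that programs have *enough visible atoms*: once the visible atoms are fixed, the rules for the hidden atoms must determine them. This is stronger than being *separable*, which only requires that distinct stable models differ on visible atoms. We ask how many extra hidden atoms the stronger property can cost, and we answer the question for programs made of basic rules, choice rules, and compute statements.

For every $\varepsilon>0$, there are separable programs of polynomial length with $n$ visible and at most $\varepsilon\log n+O(1)$ hidden atoms such that every visibly equivalent program of polynomial length having enough visible atoms uses at least $n^{1-o(1)}$ hidden atoms. Conversely, $O(n^{1+\varepsilon})$ hidden atoms suffice for all programs with these parameters. For selecting an even subset of $n$ atoms at polynomial length, the least number of hidden atoms compatible with having enough visible atoms is $n/(\log n)^{2+o(1)}$. It remains almost linear at quasi-polynomial length, where separable programs need only $O(\log^2 n)$. All bounds are unconditional. The constructions use true visible atoms as working storage.

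## 1 Introduction

In answer set programming (ASP), the solutions of a problem are described as the stable models of a logic program (Gelfond and Lifschitz 1988; Simons et al. 2002). Besides the atoms that spell out a solution, a program normally contains auxiliary atoms, and it is natural to hide them when two versions of the program are compared.

Janhunen and Oikarinen (2007) develop a verification method for the resulting notion of *visible equivalence*. They consider two ways to discipline hidden atoms. A program is *separable* if a stable model can be recognized from its visible part. It has *enough visible atoms* if the rules for the hidden atoms, taken alone, have exactly one stable model under each interpretation of the visible atoms. The second property implies the first, and it is the one that their method needs.

In both cases the hidden atoms of a stable model are a function of the visible ones. One may therefore expect that a separable program can be given enough visible atoms by rewriting the definitions of its hidden atoms, perhaps with a few new ones. This leads to the question studied here: *if the visible atoms are fixed and the program is to stay short, how many hidden atoms does the stronger property cost?*

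Janhunen and Oikarinen motivate hidden atoms with the problem of selecting an even subset of $n$ atoms. Their Example 4.5 gives an exponentially long program with one auxiliary atom and a linear one with $n+1$. Both consist of basic rules, choice rules, and compute statements. We call such programs *plain*, and we work with them throughout.

Our main result is that the number of hidden atoms can grow exponentially. There are separable plain programs of polynomial length with at most $\varepsilon\log n+O(1)$ hidden atoms for which the stronger property requires $\Omega(n/(\log^2n\,\log\log n))$ hidden atoms at polynomial length. This is close to the worst case, since $O(n^{1+\varepsilon})$ always suffice for such programs. For even subsets, we obtain the following bounds on the least number of hidden atoms in a plain program. Here $C$ is a sufficiently large constant.

| | Polynomial length | Length $n^{C\log^2 n}$ |
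|---|---|---|
| Enough visible atoms | $n/(\log n)^{2+o(1)}$ | $n/(\log n)^{\Theta(1)}$ |
| Separable | at most $n/2^{\Omega((\log n)^{1/3})}$ | between $(1-o(1))\log\log n$ and $O(\log^2 n)$ |

The lower bounds in the first row and the upper bound $O(\log^2n)$ also hold for the constraint that at least $n/2$ atoms are true. Thus they apply to the translation of cardinality rules into simpler rules, a task studied by Bomanson and Janhunen (2013).

The closest earlier results concern clauses. A polynomial-size encoding of parity in conjunctive normal form (CNF) needs $\Theta(n/\log n)$ auxiliary variables (Paturi et al. 1999; Emdin et al. 2022). The optimal encodings define their auxiliary variables explicitly, so parity exhibits no such gap for clauses. Those lower bounds do not transfer to programs, whose stability condition may involve exponentially many loop formulas (Lin and Zhao 2004; Lifschitz and Razborov 2006). Indeed, both rows of the table fall below $n/\log n$. Shen and Zhao (2014; 2024) study lower bounds for parity programs without auxiliary atoms. We do not use their results, and we comment on the earlier paper in Section 6.

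We proceed as follows. Section 2 recalls plain programs and their semantics, and Section 3 the notions related to visibility. Section 4 presents the constructions and Section 5 the lower bounds. Section 6 explains why the lower bounds are restricted to plain programs, and Section 7 concludes. Three longer proofs are given in Appendix A.

## 2 Plain Programs and Their Stable Models

We write $\mathord\sim$ for default negation and $\mathord\sim B$ for $\{\mathord\sim b\mid b\in B\}$. Logarithms are binary, and asymptotic statements assume that $n$ is sufficiently large.

**Definition 2.1.** A *plain program* is a finite set of *basic rules* $h\leftarrow A,\mathord\sim B$, *choice rules* $\{S\}\leftarrow A,\mathord\sim B$, and *compute statements* $\mathsf{compute}\,\{A,\mathord\sim B\}$. Here $h$ is an atom and $A$, $B$, and $S$ are sets of atoms.

A choice rule with several head atoms abbreviates one choice rule for each of them, and we say that it *releases* $S$. The *length* of a program is its number of symbols, including a list of its atoms. A program of length $s$ has at most $s$ atoms, and at most $s$ single-headed rules and compute literals altogether.

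An interpretation $I$ is a set of atoms. We write $I\models P$ if $I$ satisfies the basic rules of $P$, read as implications, and all compute literals. The reduct $P^I$ contains $h\leftarrow A$ for each basic rule with $B\cap I=\emptyset$, and for each choice rule with $B\cap I=\emptyset$ and head $h\in I$. The interpretation $I$ is a *stable model* if it is the least model of $P^I$ and satisfies the compute literals.

An *$I$-derivation* is a sequence of distinct atoms of $I$ in which each atom is the head of a rule such that $B\cap I=\emptyset$ and all atoms of $A$ occur earlier. It is *complete* if it lists all of $I$. A nonempty set $U\subseteq I$ is *unfounded in $I$* if no rule with its head in $U$ satisfies $A\subseteq I\setminus U$ and $B\cap I=\emptyset$. The next lemma is well known (cf. Saccà and Zaniolo 1990; Lin and Zhao 2004).

**Lemma 2.2.** *No $I$-derivation meets a set that is unfounded in $I$. Moreover, the following are equivalent:*

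1. *$I$ is a stable model of $P$;*
2. *$I\models P$ and there is a complete $I$-derivation;*
3. *$I\models P$ and no set is unfounded in $I$.*

*Proof.* If a derivation meets $U$, the rule used for its first atom in $U$ shows that $U$ is not unfounded. Stable models satisfy $P$. If $I\models P$, then the least model of $P^I$ is contained in $I$ and consists of the atoms of a longest $I$-derivation. The remaining atoms of $I$, if any, form an unfounded set. ∎

## 3 Notions of Visibility

Each program has $n$ *visible* atoms $V=\{x_1,\ldots,x_n\}$, and its other atoms are *hidden*. We identify $x_i$ with $i$, so that an interval such as $(a,b]$ denotes a set of visible atoms. The letters $M$ and $N$ stand for subsets of $V$, and $H$ for a set of hidden atoms.

The *hidden part* $P_{\mathrm h}/M$ is obtained by keeping the rules that have a hidden head and whose visible body literals are satisfied by $M$, and then deleting those literals. It contains no compute statements.

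**Definition 3.1 (Janhunen and Oikarinen 2007).** Two programs with the same visible atoms are *visibly equivalent* if there is a bijection between their stable models that preserves visible parts. A program is *separable* if its stable models have distinct visible parts. A program $P$ has *enough visible atoms* if $P_{\mathrm h}/M$ has a unique stable model, denoted by $H(M)$, for every $M\subseteq V$.

If $M\cup H$ is a stable model of $P$, then $H$ is a stable model of $P_{\mathrm h}/M$ (Janhunen and Oikarinen 2007, Lemma 4.16). Hence a program having enough visible atoms is separable, and all its stable models are of the form $M\cup H(M)$. A program has enough visible atoms whenever its hidden parts are stratified sets of basic rules (Apt et al. 1988).

We say that a program *represents* the family of the visible parts of its stable models. Two separable programs over $V$ are visibly equivalent exactly when they represent the same family.

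We first bound the cost of the stronger property from above. The construction adapts the stability test of Janhunen and Oikarinen (2007, Definitions 5.3 and 5.4).

**Proposition 3.2.** *Let $P$ be a separable plain program of length $s$ with $k$ hidden atoms. Then there is a visibly equivalent plain program that has enough visible atoms, at most $2^k(n+k+1)+1$ hidden atoms, and length polynomial in $2^k$ and $s$.*

*Proof.* The new program releases $V$ unconditionally. For each set $H$ of hidden atoms of $P$, it has a hidden atom $d_H$ and a hidden copy $a^H$ of every atom $a$ of $P$. A rule of $P$ with head $h\in V\cup H$ and $B\cap H=\emptyset$ contributes the basic rule
$$h^H\leftarrow \{a^H\mid a\in A\},\ \mathord\sim(B\cap V),$$
with $h$ added to the body if $h$ is visible. Given $M$, these rules derive $a^H$ exactly when $a$ occurs in an $(M\cup H)$-derivation for $P$.

Add $d_H\leftarrow x,\mathord\sim x^H$ for $x\in V$ and $d_H\leftarrow\mathord\sim a^H$ for $a\in H$. For each basic rule or compute literal of $P$, its violation by $M\cup H$ is either impossible or expressed by a conjunction of visible literals. Let each such conjunction derive $d_H$. By Lemma 2.2, $d_H$ is false exactly when $M\cup H$ is stable.

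Finally add $ok\leftarrow\mathord\sim d_H$ for every $H$, and $\mathsf{compute}\,\{ok\}$. The hidden parts are stratified, and the represented family is that of $P$. ∎

This construction copies every visible atom even when $k$ is small. We shall see that almost that many new atoms can be necessary. The following families serve as test cases.

**Definition 3.3.** $\mathrm{EVEN}_n$ consists of the subsets of $V$ of even size, and $\mathrm{MAJ}_n$ of those of size at least $n/2$. Let $\beta=\lceil2\log n\rceil$ and fix a partition of $V$ into *blocks* of sizes between $\beta$ and $2\beta$. The family $\mathrm{EVEN}^*_n$ consists of the even sets that meet every block.

## 4 Visible Atoms as Working Storage

A visible atom that is true still has to be derived. Whether it has been derived *so far* is a bit of information that the program can use.

**Example 4.1.** In the following program only $g$ is hidden.
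$$
\begin{array}{ll}
\{x_1,x_2,g\}. & \mathsf{compute}\,\{a,b\}.\\
\{a\}\leftarrow x_1,x_2. & \{a\}\leftarrow\mathord\sim x_1,\mathord\sim x_2.\\
\{b\}\leftarrow x_1,\mathord\sim x_2. & \{b\}\leftarrow\mathord\sim x_1,x_2.\\
\{a,b\}\leftarrow a,\mathord\sim g. & \{a,b\}\leftarrow b,g.
\end{array}
$$
Both $a$ and $b$ must be true. The middle rules derive just one of them, depending on the parity of $x_1$ and $x_2$. The other can be derived only if $g$ equals this parity. Thus the program is separable. It does not have enough visible atoms, since every hidden part is the choice rule $\{g\}$.

We use two abbreviations. A *constraint* $\leftarrow A,\mathord\sim B$ stands for $f\leftarrow A,\mathord\sim B$, where $f$ is a single hidden atom subject to $\mathsf{compute}\,\{\mathord\sim f\}$. For $X\subseteq C\subseteq V$, the *pattern* $\langle X,C\rangle$ is the body $X,\mathord\sim(C\setminus X)$. It holds in $M$ exactly when $M\cap C=X$. Addition modulo 2 is denoted by $\oplus$.

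### 4.1 Separable Programs of Polynomial Length

When parity is checked as in Example 4.1, the atoms used as storage have to be counted as well. We therefore arrange the visible atoms in zones of geometrically increasing size. One parity is guessed for each zone and checked with the next smaller zone as storage.

**Theorem 4.2.** *For every $\varepsilon>0$, the family $\mathrm{EVEN}^*_n$ is represented by a separable plain program of polynomial length with at most $\varepsilon\log n+3$ hidden atoms.*

*Proof.* Fix an integer $\rho\ge\max(2,2^{1/\varepsilon})$. Distribute the blocks into zones $Z_1,\ldots,Z_L\subseteq V$ so that $Z_i$ consists of $2\rho^{i-1}$ blocks, except that $Z_L$ may have fewer. Then $L\le\varepsilon\log n+2$.

For $2\le i\le L$ put $T_i=\rho^{i-2}$. Name the blocks of $Z_{i-1}$ as $R^i_{t,\sigma}$, where $1\le t\le T_i$ and $\sigma\in\{0,1\}$. Split $Z_i$ into possibly empty parts $C^i_1,\ldots,C^i_{T_i}$ of at most $2\rho$ blocks each.

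The hidden atoms are $f$ and $g_1,\ldots,g_L$. The program releases $Z_L$ and all $g_i$ unconditionally. Its constraints require that

- every block contains a true atom,
- an even number of the $g_i$ are true, and
- $g_1$ is true exactly when $Z_1$ contains an odd number of true atoms.

For $2\le i\le L$, the program also has the rules
$$\{R^i_{t,\sigma\oplus|X|}\}\leftarrow z,\langle X,C^i_t\rangle\qquad(X\subseteq C^i_t,\ z\in R^i_{t-1,\sigma}),\tag{1}$$
$$\{Z_{i-1}\}\leftarrow z,\mathord\sim g_i\quad(z\in R^i_{T_i,0}),\qquad\{Z_{i-1}\}\leftarrow z,g_i\quad(z\in R^i_{T_i,1}).\tag{2}$$
For $t=1$ we take $\sigma=0$ and omit $z$ from (1). The constraints can be written by listing the forbidden cases, since $2^L$ and $2^{|Z_1|}$ are polynomial in $n$. Also $|C^i_t|\le4\rho\beta$, so the length is $n^{O(\rho)}$.

Let $M\cup H$ be stable and fix a complete derivation. Let $\pi^i_t$ be the parity of $|M\cap(C^i_1\cup\dots\cup C^i_t)|$. Only the rules (1) and (2) with index $i$ have heads in $Z_{i-1}$. By induction along the derivation, every atom of $Z_{i-1}$ obtained before the first use of (2) for $i$ belongs to one of the blocks $R^i_{t,\pi^i_t}$.

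The other blocks of $Z_{i-1}$ also contain true atoms, so (2) must be used. Its first use shows that $g_i\in H$ exactly when $|M\cap Z_i|$ is odd. Together with the constraints, this implies that $M\in\mathrm{EVEN}^*_n$ and that $M$ determines $H$.

Conversely, let $M\in\mathrm{EVEN}^*_n$ and $H=\{g_i\mid |M\cap Z_i|\text{ is odd}\}$. The constraints are satisfied, and $H$ and $M\cap Z_L$ are derived at once. Once $M\cap Z_i$ has been derived, the rules (1) derive the nonempty sets $M\cap R^i_{t,\pi^i_t}$ for $t=1,\ldots,T_i$. Then (2) derives the rest of $M\cap Z_{i-1}$. Thus $M\cup H$ has a complete derivation and is stable. ∎

### 4.2 Arbitrary Conditions on Cardinality

The block condition guarantees that storage is available at known places. Without it, the program must also guess where the true atoms lie. To remain separable, it must accept only one such guess. Both can be achieved at quasi-polynomial length.

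**Theorem 4.3.** *For every $J\subseteq\{0,\ldots,n\}$, the family $\{M\subseteq V\mid |M|\in J\}$ is represented by a separable plain program of length $n^{O(\log^2n)}$ with $O(\log^2n)$ hidden atoms.*

This covers $\mathrm{EVEN}_n$ and $\mathrm{MAJ}_n$. The proof, given in Appendix A, obtains the maps that locate the storage by a probabilistic argument. Among the hidden atoms of the program are the binary digits of $|M|$.

**Corollary 4.4.** *$\mathrm{EVEN}_n$ is represented by a separable plain program of polynomial length with at most $n/2^{\Omega((\log n)^{1/3})}$ hidden atoms.*

*Proof.* Put $r=2^{\lfloor(\log n)^{1/3}\rfloor}$ and split $V$ into $\lceil n/r\rceil$ groups of at most $r$ atoms. Apply Theorem 4.3 to each group, allowing all cardinalities and using disjoint hidden atoms. Each program has length $2^{O(\log^3r)}=n^{O(1)}$ and $O(\log^2r)$ hidden atoms. One further hidden atom per group accumulates the sum modulo 2 of the lowest digits by acyclic basic rules. A constraint requires the total to be zero. ∎

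### 4.3 Programs Having Enough Visible Atoms

A program having enough visible atoms can use the same kind of storage, provided that its hidden part locates the storage without guessing.

**Theorem 4.5.** *For every integer $w\ge2$, the family $\mathrm{EVEN}_n$ is represented by a plain program that has enough visible atoms, $O(\lceil n/w^2\rceil\log w)$ hidden atoms, and length $n^{O(1)}w^{O(w)}$.*

The proof is in Appendix A. Taking $w=\lfloor\log n/\log\log n\rfloor$ gives polynomial length with $O(n(\log\log n)^3/\log^2n)$ hidden atoms. Taking $w=\lceil\sqrt n\rceil$ gives length $2^{O(\sqrt n\log n)}$ with $O(\log n)$ hidden atoms. We show next that both are nearly optimal.

## 5 Lower Bounds

The lower bounds rest on one observation. If we delete from a stable model an atom that was derived late, any resulting failure of stability involves only a few unfounded atoms. Such a failure typically survives most further changes of one visible atom. It then excludes sets that the program ought to accept.

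### 5.1 Obstructions to Stability

Let $\mu$ be the uniform probability measure on the subsets of $V$. Two sets are *neighbors* if they differ in one atom, and $M-y$ stands for $M\setminus\{y\}$. A *$w$-CNF family* is the set of models of a CNF over $V$ with at most $w$ literals per clause. For $M\in\mathcal X$, an *exit* of $M$ from $\mathcal X$ is a neighbor of $M$ outside $\mathcal X$.

We need the following form of the satisfiability coding lemma, and we recall its proof.

**Lemma 5.1 (Paturi et al. 1999).** *The members of a $w$-CNF family that have at least $d$ exits have total measure at most $2^{-d/w}$.*

*Proof.* Assign the atoms in a uniformly random order. If the current atom occurs in a clause whose other literals are already false, satisfy the first such clause. Otherwise toss a fair coin.

For a model $M$ with $d$ exits, there are $d$ atoms each of which supplies the only true literal of some clause. Each comes last in its clause with probability at least $1/w$. So on the way to $M$, at least $d/w$ tosses are saved on average. By Jensen's inequality, the outcome is $M$ with probability at least $2^{-n+d/w}$. These probabilities sum to at most 1. ∎

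Let $P$ be a plain program of length $s$. Given $w$, obtain $P'$ by deleting all rules with at least $w$ visible body literals. Let $\mathcal E$ consist of the sets $M$ that satisfy all visible body literals of some deleted rule. Then
$$\mu(\mathcal E)\le s2^{-w}.$$
For $M\notin\mathcal E$, we have $P'_{\mathrm h}/M=P_{\mathrm h}/M$. Moreover, $M\cup H$ is then stable for $P'$ exactly when it is stable for $P$, because the deleted rules have false bodies. In what follows, satisfaction, derivations, and stability refer to $P'$.

**Definition 5.2.** An *obstruction for $H$* is a family of one of the following forms.

1. The family $\{M\mid M\cup H\text{ violates }r\}$, for a basic rule or compute literal $r$. Its *rank* is 0.
2. The family $\{M\mid U\text{ is unfounded in }M\cup H\}$, for a nonempty $U\subseteq V\cup H$. Its *rank* is $|U\cap V|$.

By Lemma 2.2, $M\cup H$ is stable exactly when $M$ lies in no obstruction for $H$.

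Every obstruction is a $w$-CNF family. One of the first kind is empty or given by a conjunction of literals. One of the second kind is given by unit clauses for $U\cap V$ together with the negated visible bodies of certain rules: those with a head in $U$, with $A\cap U=\emptyset$, and with hidden body literals satisfied by $H$. Likewise,
$$\mathcal C_H=\{M\mid M\cup H\models P'\}$$
is a $w$-CNF family.

**Lemma 5.3.** *Let $M\cup H$ be stable, and let $y\in M$ be followed by at most $t$ visible atoms in a complete derivation. If $(M-y)\cup H$ is not stable, then $M-y$ lies in an obstruction for $H$ of rank at most $t$.*

*Proof.* If $M-y\notin\mathcal C_H$, it lies in an obstruction of rank 0. Otherwise some set $U$ is unfounded in $I=(M-y)\cup H$. Deleting $y$ falsifies no negative literal, so the part of the derivation before $y$ is an $I$-derivation. By Lemma 2.2 this part does not meet $U$. Hence all atoms of $U$ come after $y$. ∎

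### 5.2 The Case of Enough Visible Atoms

Call a member $M$ of a family $\mathcal F$ *critical* if $|M|\ge n/3$ and, for every $y\in M$, the set $M-y$ is outside $\mathcal F$ and has at least $n/3$ neighbors in $\mathcal F$.

**Theorem 5.4.** *Suppose that the critical members of $\mathcal F$ have measure at least $1/n$. If $\mathcal F$ is represented by a plain program of length $s$ that has enough visible atoms and $k$ hidden atoms, then*
$$(k+\log n)\,\log^2s\,\log\log s=\Omega(n).$$

*Proof.* Put
$$w=6\lceil\log s\rceil,\qquad d=w(k+2\lceil\log n\rceil),\qquad t=d+kw.$$
The claim is immediate if $t\ge n/6$, so assume that $t<n/6$.

Since $s\ge n$, we have $\mu(\mathcal E)\le n^{-5}$. Thus the sets within Hamming distance 2 of $\mathcal E$ have measure at most $n^{-3}$. By Lemma 5.1, the sets that have at least $d$ exits from some $\mathcal C_H$ containing them have measure at most $2^k2^{-d/w}\le n^{-2}$. Call a critical set *typical* if it is of neither kind. The typical sets have measure at least $1/(2n)$.

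Let $M$ be typical and $H=H(M)$. Then $M\cup H$ is stable. Fix a complete derivation, together with the rules it uses. Let $D$ be the set of visible atoms in the rules used for the atoms of $H$, so that $|D|\le kw$. We claim that
$$N\in\mathcal C_H\setminus\mathcal E\ \text{ and }\ N\cap D=M\cap D\quad\text{imply}\quad H(N)=H.\tag{3}$$
Indeed, $N\in\mathcal C_H$ implies that $H$ satisfies $P'_{\mathrm h}/N$. Agreement on $D$ implies that the atoms of $H$, in their original order, form a complete derivation for $P'_{\mathrm h}/N$. So $H$ is a stable model of $P'_{\mathrm h}/N=P_{\mathrm h}/N$. It is the only one, because $P$ has enough visible atoms.

At most $t$ atoms $y\in M$ satisfy $y\in D$ or $M-y\notin\mathcal C_H$. Since $|M|>t$, we can let $y$ be the last visible atom of the derivation that satisfies neither condition. It is followed by at most $t$ visible atoms.

Put $N=M-y$. As $M$ is critical, $N\notin\mathcal F$, and so $N\cup H$ is not stable. By Lemma 5.3, $N$ lies in an obstruction $\mathcal X$ for $H$ of rank at most $t$. Since $N\in\mathcal C_H$, this obstruction is given by an unfounded set $U$.

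Let $N'\in\mathcal F$ be a neighbor of $N$ obtained by changing an atom outside $D$. Then $N'\notin\mathcal E$, and $N'\cup H(N')$ is stable. If $N'\in\mathcal C_H$, then (3) gives $H(N')=H$, and hence $N'\notin\mathcal X$. In either case $N'$ is an exit of $N$ from the $w$-CNF family $\mathcal C_H\cap\mathcal X$. Thus $N$ has at least $n/3-kw\ge n/6$ exits from that family.

There are at most $4^k(en/t)^t$ pairs $(H,U)$ with $|U\cap V|\le t$. Each set $N$ arises from at most $n$ typical sets $M$. Lemma 5.1 therefore yields
$$\frac1{2n}\le n\,4^k\Bigl(\frac{en}t\Bigr)^t\,2^{-n/(6w)}.$$
Taking logarithms and using $t\ge1+2\log n+2k$, we obtain $n/(6w)\le2t\log(en/t)$. So $u=n/t$ satisfies $u\le12w\log(eu)$, which implies $u=O(w\log w)$. Consequently $n=O((k+\log n)\,w^2\log w)$. ∎

The theorem applies to all three families of Definition 3.3.

- In $\mathrm{EVEN}_n$, every member of size at least $n/3$ is critical.
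- In $\mathrm{MAJ}_n$, the sets of size $\lceil n/2\rceil$ are critical, and they have measure $\Omega(1/\sqrt n)$.
- In $\mathrm{EVEN}^*_n$, an even set is critical if its size is between $n/3$ and $2n/3$ and it has at least two atoms in every block. The last condition fails with probability at most $(n/\beta)(2\beta+1)2^{-\beta}\le3/n$, so these sets have measure $1/2-o(1)$.

Combining Theorem 5.4 with Theorem 4.2 and Proposition 3.2 answers the question posed in the introduction.

**Corollary 5.5.** *Let $\varepsilon>0$.*

1. *There are separable plain programs of polynomial length with at most $\varepsilon\log n+3$ hidden atoms such that every visibly equivalent plain program of polynomial length having enough visible atoms uses $\Omega(n/(\log^2n\,\log\log n))$ hidden atoms.*
2. *Every separable plain program of polynomial length with at most $\varepsilon\log n+3$ hidden atoms is visibly equivalent to a plain program of polynomial length that has enough visible atoms and $O(n^{1+\varepsilon})$ hidden atoms.*

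The price may also be paid in length. If the programs of item 1 are to have enough visible atoms with only $n^{1-\delta}$ hidden atoms, where $0<\delta<1$ is fixed, Theorem 5.4 forces length at least $2^{n^{\delta/2-o(1)}}$.

For even subsets, Theorems 4.5 and 5.4 give nearly matching bounds.

**Corollary 5.6.** *Consider plain programs that represent $\mathrm{EVEN}_n$ and have enough visible atoms. At length $n^C$, for a sufficiently large constant $C$, the least number of hidden atoms lies between*
$$\Omega\Bigl(\frac n{\log^2n\,\log\log n}\Bigr)\quad\text{and}\quad O\Bigl(\frac{n(\log\log n)^3}{\log^2n}\Bigr).$$
*At quasi-polynomial length, at least $n/(\log n)^{O(1)}$ hidden atoms are needed. With $C\log n$ hidden atoms, the least length is $2^{n^{1/2+o(1)}}$.*

### 5.3 The General Case

The proof of Theorem 5.4 uses the property of having enough visible atoms in (3). Without it, a set that is obstructed for $H$ may be accepted with another set of hidden atoms. We can still obstruct these sets one at a time, at increasing ranks, until none is left.

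**Theorem 5.7.** *There is a constant $c$ such that every plain program of length $s$ that has $k$ hidden atoms and represents $\mathrm{EVEN}_n$, whether separable or not, satisfies*
$$n\le(\log s)^{c\,2^k}.$$

The proof is in Appendix A. It follows that any fixed number of hidden atoms forces length $2^{n^{\Omega(1)}}$, and that quasi-polynomial length requires $k\ge(1-o(1))\log\log n$.

## 6 Richer Rule Types

The lower bounds do not extend to weight rules (Simons et al. 2002). Let $\lambda=\lceil\log(n+1)\rceil$. The acyclic weight rules
$$c_j\leftarrow 2^\lambda-2^j\le\{x_1=1,\ldots,x_n=1,\ \mathord\sim c_{j+1}=2^{j+1},\ldots,\mathord\sim c_{\lambda-1}=2^{\lambda-1}\}\qquad(0\le j<\lambda)$$
compute the binary digits of $|M|$. Thus every condition on cardinality has a short program with weight rules, enough visible atoms, and $O(\log n)$ hidden atoms. In this language, obstructions need not be close to CNF families of small width.

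The bounds do not extend to double negation either. A literal $\mathord\sim\mathord\sim x$ tests that $x$ is true without requiring its derivation, so Lemma 5.3 fails. Consider the following rules, for all indices with $i<j<l$ in the second rule and all $i$ in the others:
$$\{x_i\}\leftarrow\mathord\sim[1,i).\qquad\{x_l\}\leftarrow x_i,\ \mathord\sim\mathord\sim x_j,\ \mathord\sim\bigl((i,l)\setminus\{j\}\bigr).\qquad\{V\}\leftarrow x_i,\ \mathord\sim(i,n].$$
If the true atoms are $y_1<\dots<y_m$ with $m\ge1$, the first two kinds of rules derive exactly $y_1,y_3,y_5,\ldots$. The third kind releases the others once $y_m$ is derived, which happens exactly when $m$ is odd. After adding $\bot\leftarrow\mathord\sim V$, the stable models are precisely the odd sets.

A choice rule $\{x\}\leftarrow\mathit{body}$ can be written as $x\leftarrow\mathord\sim\mathord\sim x,\mathit{body}$. We obtain a *canonical* program for odd parity with $O(n^3)$ rules and no auxiliary atoms. This contradicts the exponential lower bound for canonical programs stated by Shen and Zhao (2014). By Theorem 5.4, a bound of the form $2^{n^{\Omega(1)}}$ does hold when double negation is confined to the role it has in choice rules.

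## 7 Conclusion

Separability and the property of having enough visible atoms both make the hidden part of a stable model a function of its visible part. For plain programs of polynomial length, the numbers of hidden atoms that they require can nevertheless differ exponentially. A separable program may guess a few bits and verify them through the order in which its visible atoms are derived. This is reminiscent of catalytic computation (Buhrman et al. 2014), which also works in memory that is already occupied. To obtain enough visible atoms, one can copy the derivation into hidden atoms, as in Proposition 3.2, and Corollary 5.5 shows that almost linearly many such atoms can be necessary.

Some questions remain open.

- We have not determined the least number of hidden atoms in separable plain programs for $\mathrm{EVEN}_n$. At the length of Theorem 4.3, it lies between $(1-o(1))\log\log n$ and $O(\log^2n)$.
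- At polynomial length, our exponential gap concerns $\mathrm{EVEN}^*_n$. For $\mathrm{EVEN}_n$ itself, Corollaries 4.4 and 5.6 give only a factor of $2^{\Omega((\log n)^{1/3})}$. Does Theorem 4.3 hold at polynomial length?
- Is there a comparable gap, for some other family, when weight rules are allowed?

## Appendix A Proofs

### Proof of Theorem 4.3

Put $\lambda=\lceil\log(n+1)\rceil$, $b=8\lambda^2$, and $m_i=2^ib$.

*Locating storage.* For $i\ge1$ with $m_{i-1}\le n$, let
$$\Gamma_i=\{1,\ldots,2^i\}\times\{1,\ldots,\lambda\}\times\{0,1\}.$$
Then $|\Gamma_i|=m_{i-1}/(2\lambda)$. A uniformly random map $V\to\Gamma_i$ fails to map a given set of size $m_{i-1}$ onto $\Gamma_i$ with probability at most $ne^{-2\lambda}<1/n$. There are at most $n^{m_{i-1}}$ such sets. Choosing $m_{i-1}$ maps independently, we see that there are maps $\varphi^i_j$, $1\le j\le m_{i-1}$, such that every such set is mapped onto $\Gamma_i$ by at least one of them. Fix these maps, and divide their indices $j$ into $2^i$ *batches* of size $b/2$.

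*Guesses.* A number $m\in J$ determines the least $L\ge0$ with $m\le m_0+\dots+m_L$. It also determines $c_i=m_i$ for $i<L$ and $c_L=m-\sum_{i<L}m_i$. A *guess* consists of

- a number $m\in J$;
- positions $0=p_{-1}<p_0<\dots<p_L=n$, which define the zones $Z_i=(p_{i-1},p_i]$; and
- indices $j_i\in\{1,\ldots,m_{i-1}\}$ for $1\le i\le L$.

The guess *fits* $M$ if

1. $p_i\in M$ for $0\le i<L$;
2. $|M\cap Z_i|=c_i$ for $0\le i\le L$; and
3. each $j_i$ is the least $j$ with $\varphi^i_j(M\cap Z_{i-1})=\Gamma_i$.

Exactly one guess fits $M$ if $|M|\in J$, and none otherwise. Since $L\le\lambda$, guesses can be coded by $O(\lambda^2)$ hidden atoms, among them the binary digits of $m$. The program releases these atoms and excludes by constraints all assignments that are not codes. It also contains $\mathsf{compute}\,\{ok\}$ for one more hidden atom $ok$.

*Rules.* For each guess we include the rules below, with the code of the guess added to every body. For $\gamma\in\Gamma_i$, let
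$$R^i_j(\gamma)=\{x\in Z_{i-1}\mid\varphi^i_j(x)=\gamma\}.$$
We write $R^i(t,u,\sigma)$ when $j=j_i$ and $\gamma=(t,u,\sigma)$. For fixed $i$, these sets are pairwise disjoint, and those with a common $t$ form *register* $t$. A position $a$ with binary digits $a[1],\ldots,a[\lambda]$ is stored in register $t$ by releasing
$$W^i_t(a)=\bigcup_{u=1}^\lambda R^i(t,u,a[u]).$$

Constraints require that $p_0,\ldots,p_{L-1}$ are true and that every $R^i(t,u,\sigma)$ contains a true atom. The zone $Z_L$ is released. For each $X\subseteq Z_0$ with $|X|=c_0$, there is a rule $ok\leftarrow\langle X,Z_0\rangle$.

For $1\le i\le L$, fix a decomposition $c_i=b_1+\dots+b_{2^i}$ with $0\le b_t\le b$. For $1\le t\le2^i$, include all rules
$$\{W^i_t(a')\}\leftarrow z_1,\ldots,z_\lambda,\ \langle X,(a,a']\rangle,\ \mathord\sim D\tag{A1}$$
that satisfy the following conditions.

- We have $p_{i-1}\le a\le p_i$ and $z_u\in R^i(t-1,u,a[u])$ for all $u$. If $t=1$, then $a=p_{i-1}$ and the $z_u$ are omitted.
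- The set $X\subseteq(a,p_i]$ has size $b_t$. We have $a'=\max(X\cup\{a\})$ if $t<2^i$, and $a'=p_i$ if $t=2^i$.
- The set $D$ is a union of sets $R^i_j(\gamma_j)$, with one $\gamma_j\in\Gamma_i$ chosen for each index $j<j_i$ in batch $t$.

Finally include
$$\{Z_{i-1}\}\leftarrow z\qquad\text{for }z\in W^i_{2^i}(p_i).\tag{A2}$$
There are $n^{O(\log n)}$ guesses and $n^{O(\lambda+b)}$ rules for each. Hence the length is $n^{O(\log^2n)}$.

*Correctness.* Consider a stable model with visible part $M$, its guess, and a complete derivation. The constraints give condition 1 and $\varphi^i_{j_i}(M\cap Z_{i-1})=\Gamma_i$. The derivation of $ok$ gives $|M\cap Z_0|=c_0$.

Fix $i\ge1$. Only (A1) and (A2) with this index can derive atoms of $Z_{i-1}$. For $0\le t<2^i$, let $a_t$ be the $(b_1+\dots+b_t)$-th atom of $M\cap Z_i$ if it exists, with $a_t=p_{i-1}$ if the sum is zero.

We claim that before the first use of (A2), every use of (A1) at step $t$ has $a=a_{t-1}$, and also $a'=a_t$ if $t<2^i$. We argue by induction along the derivation. For $t=1$ we have $a=a_0$ by definition. For $t>1$, all atoms derived so far in register $t-1$ lie in $W^i_{t-1}(a_{t-1})$, so the atoms $z_u$ force $a=a_{t-1}$. If $t<2^i$, the pattern then forces $X$ to consist of the next $b_t$ true atoms, which gives $a'=a_t$.

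Both $R^i(1,1,0)$ and $R^i(1,1,1)$ contain true atoms, and by the claim at most one of these sets is released before (A2) is used. So (A2) is used. Its first use is preceded by uses of (A1) for $t=2^i$, and hence for all smaller $t$. The use for $t=2^i$ shows that $|M\cap Z_i|=c_i$. The literals $\mathord\sim D$ in these uses show that $\varphi^i_j(M\cap Z_{i-1})\ne\Gamma_i$ for every $j<j_i$. Thus the guess fits $M$.

Conversely, suppose that a guess fits $M$. Let $H$ consist of $ok$ and the true atoms of its code. All basic rules and compute statements are satisfied. Derive the code and $M\cap Z_L$. For $i=L,\ldots,1$, apply (A1) for $t=1,\ldots,2^i$ with $a=a_{t-1}$, and then apply (A2). Condition 2 supplies the sets $X$, and condition 3 supplies true atoms $z_u$ and sets $D$ disjoint from $M$. Finally derive $ok$. This is a complete derivation.

Hence there is exactly one stable model for each $M$ with $|M|\in J$, and there are no others. ∎

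### Proof of Theorem 4.5

Split $V$ into $\lceil n/w^2\rceil$ consecutive *groups* of at most $w^2$ atoms. Split each group $G$ into possibly empty *slices* $G_1,\ldots,G_w$ of at most $w$ atoms.

Given $M$, call $G$ *sparse* if $|M\cap G|<2w$, and then put $p_G=0$. Otherwise call the first $2w$ atoms of $M\cap G$ the *store* of $G$, and let $p_G$ be the last of them.

*Hidden atoms.* The value of $p_G$ is coded by $O(\log w)$ hidden atoms, all of which are false for the value 0. They are defined by basic rules with bodies $\langle X,G\cap[1,\max X]\rangle$, where $X\subseteq G$ and $|X|=2w$.

A hidden atom $e_G$ is defined by the bodies $\langle X,G\rangle$ with $|X|<2w$ and $|X|$ odd. One more hidden atom per group accumulates the sum of the $e_G$ modulo 2. The last of these atoms, denoted by $o$, gives the parity of the number of true atoms in sparse groups.

Each of these hidden atoms $h$ has a twin defined by $\bar h\leftarrow\mathord\sim h$. The conditions $[p_G=p]$ and $[o=\sigma]$ can therefore be written with negative hidden literals only. One constraint excludes the case in which all groups are sparse and $o=1$. The hidden parts are acyclic, so the program has enough visible atoms.

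*Visible atoms.* For $X\subseteq G$ with $|X|=2w$, let $\mathrm{store}(G,X)$ be the body
$$[p_G=\max X],\ \mathord\sim\bigl((G\cap[1,\max X])\setminus X\bigr).$$
It consists of negative literals, and it holds in $M\cup H(M)$ exactly when $X$ is the store of $G$. Name the atoms of $X$, in increasing order, $X_{1,0},X_{1,1},\ldots,X_{w,0},X_{w,1}$.

To pass a parity $\sigma$ to a group $G$, we use the set $\mathrm{In}(G,\sigma)$ of the following bodies:

- $[o=\sigma]$, together with $[p_{G'}=0]$ for all groups $G'$ before $G$;
- $X'_{w,\sigma}$ and $\mathrm{store}(G',X')$ for some earlier group $G'$ and some $X'$, together with $[p_{G''}=0]$ for all groups $G''$ strictly between $G'$ and $G$.

Define $\mathrm{In}(\infty,\sigma)$ in the same way for an imaginary group after the last one. The rules with visible heads are
$$\{G\cap(p,n]\}\leftarrow[p_G=p],\tag{A3}$$
$$\{X_{t,\sigma\oplus|Y|}\}\leftarrow\Theta,\ \mathrm{store}(G,X),\ \langle Y,G_t\cap(\max X,n]\rangle,\tag{A4}$$
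$$\{V\}\leftarrow\Theta'\qquad(\Theta'\in\mathrm{In}(\infty,0)).\tag{A5}$$
All possible values of the parameters are included. In (A4), $\Theta$ is $X_{t-1,\sigma}$ if $t>1$ and any member of $\mathrm{In}(G,\sigma)$ if $t=1$. There are $w^{O(w)}$ choices of $X$, $X'$, and $Y$ for given groups, so the length and the number of hidden atoms are as claimed.

*Correctness.* The bodies of (A3)–(A5) contain no positive hidden literals, and $H(M)$ can be derived once $M$ has been. Hence $M\cup H(M)$ is stable exactly when the constraint is satisfied and (A3)–(A5) derive all of $M$.

If all groups are sparse, then (A3) derives $M$, and the constraint is satisfied exactly when $|M|$ is even.

Otherwise the constraint is satisfied, and (A3) derives exactly the true atoms outside the stores. Proceed by induction over the non-sparse groups and their slices. Without (A5), the rules (A4) derive exactly one atom $X_{t,\sigma}$ from each pair in each store. Its index $\sigma$ is $o$ plus the number of true non-store atoms in the slices processed so far, modulo 2.

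Stores have even size, so the final index is the parity of $|M|$. If it is 0, then (A5) derives the remaining atoms. If it is 1, then (A5) never applies and half of each store remains underived. ∎

### Proof of Theorem 5.7

Put $K=2^k$. If $K\ge\log n$, then $(\log s)^K\ge n$, so assume that $K<\log n$. Let
$$\eta=n^{-3K-3},\qquad w=\lceil\log(s/\eta)\rceil,$$
and form $P'$ and $\mathcal E$ as in Section 5.1. Then $\mu(\mathcal E)\le\eta$. Call $M$ *exceptional* if it is within distance 1 of $\mathcal E$ or has fewer than $n/3$ atoms. By Hoeffding's inequality, the exceptional sets have measure at most $(n+1)\eta+e^{-n/18}\le(n+2)\eta$.

An *$(i,t)$-trap* is an intersection of $i$ obstructions of rank at most $t$, one for each of $i$ distinct sets $H$. For $i=0$ it consists of all subsets of $V$. Every trap is a $w$-CNF family. There are at most
$$K\bigl(s+K(n+1)^t\bigr)\le2^{w(t+1)}$$
ways to choose $H$ and an obstruction for it of rank at most $t$. So for each $i\le K$ there are at most $2^{Kw(t+1)}$ traps with parameters $(i,t)$.

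Define the increasing sequence
$$t_0=0,\qquad t_{i+1}=w^2\bigl(K(t_i+1)+1\bigr).$$
Call $M$ *$i$-sensitive* if it has at least $t_{i+1}$ exits from some $(i,t_i)$-trap containing it. For $i\le K$, Lemma 5.1 bounds the measure of these sets by
$$2^{Kw(t_i+1)}\,2^{-t_{i+1}/w}=2^{-w}\le\eta.$$

Suppose that $t_{K+1}\le n/3$. Let $\mathcal D_i$ be the union of all $(i,t_i)$-traps. We prove by induction that
$$\mu(\mathcal D_i)\ge n^{-3i}\qquad(0\le i\le K+1).\tag{A6}$$
This is clear for $i=0$. Assume it for some $i\le K$.

A member of $\mathcal D_i$ that is not $i$-sensitive has a neighbor in $\mathcal D_i$. It is therefore even or adjacent to an even member of $\mathcal D_i$. So the even members of $\mathcal D_i$ have measure at least $(n^{-3i}-\eta)/(n+1)$. Since $\eta\le n^{-3i-3}$, those that are neither exceptional nor $i$-sensitive have measure at least
$$\frac{n^{-3i}-\eta}{n+1}-(n+3)\eta\ \ge\ n^{-3i-2}.$$

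Let $M$ be such a set. It lies in an $(i,t_i)$-trap $\mathcal X$ formed from obstructions for $H_1,\ldots,H_i$. As $M$ is even and outside $\mathcal E$, some $M\cup H$ is stable. This $H$ differs from $H_1,\ldots,H_i$, since $M$ lies in no obstruction for $H$.

Consider the last $t_{i+1}$ visible atoms of a complete derivation of $M\cup H$. They exist because $|M|\ge n/3$. Since $M$ is not $i$-sensitive, one of them, say $y$, satisfies $M-y\in\mathcal X$. The set $M-y$ is odd and outside $\mathcal E$, so $(M-y)\cup H$ is not stable. By Lemma 5.3, $M-y$ also lies in an obstruction for $H$ of rank at most $t_{i+1}$. Hence $M-y\in\mathcal D_{i+1}$. Each set arises in this way from at most $n$ sets $M$, which proves (A6) for $i+1$.

However, $\mathcal D_{K+1}$ is empty, because there are only $K$ sets $H$. This contradiction shows that $t_{K+1}>n/3$.

Since $K\le w$, we have $t_{i+1}+1\le3w^3(t_i+1)$. It follows that $n\le3(3w^3)^{K+1}$. Finally $w=O(\log^2s)$, as $K<\log n\le\log s$. Thus $n\le(\log s)^{cK}$ for an absolute constant $c$. ∎
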